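# On the Expressivity of Recurrent Neural Cascades: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

In a Recurrent Neural Cascade (RNC), each neuron reads only the input, its own state, and the states of earlier neurons. Knorozova and Ronca characterised the regular functions implemented by RNCs with sign or tanh activation and positive recurrent weights. They are the group-free ones, which for languages means star-free. One direction of their proof rests on the Krohn–Rhodes theorem, and the other on a convergence analysis of neurons with varying input.

We give a short proof that needs neither. To simulate a group-free automaton, we rule out one candidate for its current state with each layer of flip-flops. For the converse, we show that the map induced by a string has a fixed point in every non-empty compact invariant set. Beyond elementary facts we use only universal approximation, which turns finite tables into feedforward networks.

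## Introduction

Recurrent Neural Cascades (RNCs) arise when a recurrent network is grown one neuron at a time, as in recurrent cascade correlation (Fahlman 1990). No neuron depends on a later one, and this limits the automata that such a network can simulate (Giles et al. 1995). Knorozova and Ronca (2024a, Theorem 5) identified the exact limit for sign and tanh neurons with positive recurrent weights. A regular function is implemented by such an RNC if and only if it is group-free.

Their proof has two substantial components. The construction of an RNC starts from the decomposition theorem of Krohn and Rhodes (1965), which is quoted and contains the combinatorial difficulty. The converse argues that a neuron with convergent input has convergent state. A theory of continuous homomorphisms links both components to automata.

**Our contribution.** We prove the same characterisation from two elementary lemmas.

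- Given a flip-flop cascade that narrows the state of a group-free automaton down to $k$ candidates, one more layer narrows it down to $k-1$. This replaces the Krohn–Rhodes theorem by an explicit construction.
- A continuous cascade map that is monotone in each neuron's own state has a fixed point in every non-empty compact invariant set. This replaces the convergence analysis, and its proof is one paragraph.

We keep the original setting, with arbitrary finite alphabets, real-valued inputs and outputs, and cascades that mix the two activations. We make explicit one assumption that the original proof uses tacitly, and we show that the theorem is false without it. Our argument also covers automata that cycle under a repeated string but under no repeated letter, a case that the original argument misses.

The appendix contains complete proofs, in the order of the statements.

## Part I: Background

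We recall the setting of Knorozova and Ronca (2024a).

### Automata

An *automaton* $A=\langle\Sigma,Q,\delta,q^{\mathrm{init}},\Gamma,\theta\rangle$ has finite alphabets $\Sigma$ and $\Gamma$, a finite set $Q$ of states, an initial state $q^{\mathrm{init}}$, a transition function $\delta:Q\times\Sigma\to Q$, and an output function $\theta:Q\times\Sigma\to\Gamma$. We write $q\cdot s$ for the state reached from $q$ on a string $s$, and $P\cdot s$ for the image of a set $P\subseteq Q$. The last output from $q$ on a non-empty string $s\sigma$ is

$$A^q(s\sigma)=\theta(q\cdot s,\sigma).$$

The automaton *implements* the function $A^{q^{\mathrm{init}}}:\Sigma^+\to\Gamma$, and such functions are called *regular*. Deleting unreachable states and merging equivalent ones makes an automaton *canonical*: every state is reachable, and $A^p=A^q$ implies $p=q$.

The maps $q\mapsto q\cdot v$ for $v\in\Sigma^+$ form the *characteristic semigroup* of $A$. The automaton is *group-free* if no subsemigroup of it maps homomorphically onto a non-trivial group. A regular function is *group-free* if some group-free automaton implements it. The corresponding languages are the star-free ones (Schützenberger 1965). We use the following standard reformulations.

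**Proposition 1.** *The following conditions are equivalent.*

*(a) The automaton $A$ is group-free.*

*(b) Whenever $P\cdot v=P$ for a set $P\subseteq Q$, the string $v$ fixes every state of $P$.*

*(c) For every state $q$ and string $v$, there is $n\ge0$ with $q\cdot v^n=q\cdot v^{n+1}$.*

### Flip-Flop Cascades

A *flip-flop* stores a bit, *high* or *low*. The command *set* makes it high, *reset* makes it low, and *read* leaves it unchanged. A *flip-flop cascade* is a finite sequence of flip-flops with given initial bits. On a letter $\sigma$, the $i$-th flip-flop executes a command $\phi_i(\sigma,b_1,\dots,b_{i-1})$, where $b_1,\dots,b_{i-1}$ are the earlier bits before the step.

A *layer* added to a cascade $C$ is a collection of new flip-flops whose commands depend only on the letter and the state of $C$. A cascade *tracks* a function $g$ on $\Sigma^*$ if its state after reading $s$ determines $g(s)$. It *tracks the state of $A$* if it tracks $s\mapsto q^{\mathrm{init}}\cdot s$.

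### Recurrent Neural Cascades

An *RNC* has inputs $U\subseteq\mathbb R^a$, states $X=X_1\times\dots\times X_d\subseteq\mathbb R^d$, an initial state $\mathbf x^{\mathrm{init}}$, and outputs $Y\subseteq\mathbb R^b$. In state $\mathbf x$ on input $u$, it outputs $h(\mathbf x,u)\in Y$ and moves to the state $f(\mathbf x,u)\in X$ given by

$$f(\mathbf x,u)_i=\alpha_i\big(w_i\,x_i+\beta_i(u,x_1,\dots,x_{i-1})\big).\tag{1}$$

Here $h$ and the $\beta_i$ are feedforward networks, each activation $\alpha_i$ is sign or tanh, and the $w_i$ are the *recurrent weights*. The original definition requires $f$ and $h$ to be continuous on $X\times U$, also when there are sign neurons, and so do we.

Vectors are interpreted as letters through fixed *symbol groundings*. These are continuous surjections $\lambda_\Sigma:U\to\Sigma$ and $\lambda_\Gamma:Y\to\Gamma$, with the alphabets taken as discrete spaces. An RNC *implements* $F:\Sigma^+\to\Gamma$ if, on every non-empty input sequence $u_1,\dots,u_\ell$, its last output $y_\ell$ satisfies

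$$\lambda_\Gamma(y_\ell)=F\big(\lambda_\Sigma(u_1)\cdots\lambda_\Sigma(u_\ell)\big).$$

**Assumptions.** As in the original paper, $U$ is compact and $\lambda_\Gamma$ is *robust*, meaning that each set $\lambda_\Gamma^{-1}(\gamma)$ contains a ball of positive radius.

We also require *closedness*: every limit of reachable states belongs to $X$. The original proof relies on this when it applies continuity at the limit of a sequence of states. It holds whenever the sets $X_i$ are closed, as they are for all neurons constructed there. Example 2 shows that it cannot be dropped.

**Universal approximation.** Every continuous function from a compact subset of a Euclidean space to a Euclidean space is a uniform limit of feedforward networks with one hidden tanh layer (Hornik 1991, Theorem 2). We apply this only to locally constant functions.

## Part II: Our Tools

We present one lemma for each direction of the characterisation.

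### Eliminating a Candidate State

**Definition 1.** A *shortlist of size $k$* for an automaton $A$ assigns to every string $s$ a set $S(s)$ of exactly $k$ states, one of which is $q^{\mathrm{init}}\cdot s$.

The constant shortlist $Q$ needs no memory, and a shortlist of size one gives the current state. The following lemma leads from the first to the second.

**Lemma 1.** *Let $A$ be group-free, and let a flip-flop cascade track a shortlist of size $k\ge2$ for $A$. After the addition of one layer of $|\Sigma|\binom{|Q|}{k}^2$ flip-flops, it tracks a shortlist of size $k-1$.*

The idea is to follow one candidate that is known to be wrong. If a letter maps the old shortlist onto the new one, it does so bijectively, and the wrong candidate stays wrong. Otherwise the new shortlist contains a state outside the image of the old one, and we restart from that state. The new layer records which transitions between shortlists have occurred since the last restart. Their order and multiplicity are not needed, because in a group-free automaton every loop acts trivially.

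**Example 1.** Let $Q=\{0,1,2\}$ with initial state $0$. Let $a$ add one and $b$ subtract one, saturating at both ends. The first layer yields the shortlist $\{1,2\}$ after $a$, and $\{0,1\}$ initially and after $b$. Alternating letters map these two sets onto each other. Each occurrence of $aa$ or $bb$ restarts the second layer with the wrong candidate $1$.

### Fixed Points of Cascades

**Definition 2.** For $\mathbf x,\mathbf x'\in\mathbb R^d$, write $\mathbf x\le_i\mathbf x'$ if $x_j=x'_j$ for all $j<i$ and $x_i\le x'_i$. A map is *cascade-monotone* if it preserves each of the relations $\le_1,\dots,\le_d$.

Compositions of cascade-monotone maps are cascade-monotone. By (1), each map $f(\cdot,u)$ is cascade-monotone when the recurrent weights are positive.

**Lemma 2.** *Let $K\subseteq\mathbb R^d$ be non-empty and compact. Every continuous cascade-monotone map $T:K\to K$ has a fixed point.*

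We make the coordinates constant one at a time, each time passing to the accumulation points of an orbit. When a neuron is considered, the earlier neurons are exactly constant, so its own state moves monotonically. We never need an orbit to converge in all coordinates.

## Part III: Expressivity Results

We now apply the two lemmas to RNCs.

### Implementation of Flip-Flops

**Proposition 2.** *If a flip-flop cascade tracks the state of an automaton $A$, then the function of $A$ is implemented by an RNC with one neuron per flip-flop and all recurrent weights equal to $4$. Each activation can be chosen freely between sign and tanh.*

This is a numerical instance of the flip-flop neurons of Knorozova and Ronca (2024a). A bit is stored in the sign of a state, and inputs near $6$, $0$, and $-6$ act as set, read, and reset.

### Expressivity of RNCs

Iterating Lemma 1 and applying Proposition 2 gives the positive result.

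**Theorem 1.** *The function of a group-free automaton with $n$ states is implemented by an RNC with positive recurrent weights and at most $|\Sigma|\,4^n$ neurons. The neurons can be all sign, all tanh, or any mixture.*

For the converse, the states of a canonical automaton correspond to disjoint compact sets of RNC states. A string that moved these sets around a non-trivial cycle would have no fixed point in their union, contrary to Lemma 2.

**Theorem 2.** *Every regular function implemented by an RNC of sign or tanh neurons with positive recurrent weights is group-free.*

The two theorems together are the characterisation.

**Theorem 3 (Knorozova and Ronca).** *A regular function is implemented by an RNC of sign or tanh neurons with positive recurrent weights if and only if it is group-free.*

## Necessity of Closedness

Closedness is automatic for a cascade of sign neurons, which has finitely many reachable states. It is also no restriction for tanh cascades when $Y$ is closed and the feedforward networks are continuous everywhere, since $X$ can then be replaced by its closure. In general, Theorem 2 fails without it.

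**Example 2.** Take a one-letter input alphabet and a single neuron with $x_0=1$ and $x_{t+1}=\tanh(x_t)$. Its states decrease strictly to $0$. Let $X=\{x_t\mid t\ge0\}$ and $h(x,u)=x$. Let $Y$ be a union of pairwise disjoint open intervals $I_t\ni x_t$, and let $\lambda_\Gamma$ take the value $t\bmod2$ on $I_t$. This grounding is continuous and robust, and every requirement other than closedness holds. Yet the output gives the parity of the input length, which is not a group-free function.

## Related Work

The proof of Knorozova and Ronca (2024a) is the only earlier proof of Theorem 3 that we know. Their subsequent paper quotes the theorem and adapts the convergence argument (Knorozova and Ronca 2024b). A broader theory of automata over metric spaces is developed by Dankowiakowski and Ronca (2025). From the original paper we take the flip-flop neurons, and the observation that continuous outputs separate the RNC states belonging to different automaton states.

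Our proof avoids two steps of the original that need repair (we refer to its arXiv version). Its Lemma 3 asserts that an automaton which is not group-free cycles under some repeated letter. In the minimal automaton of $(abab)^*$, the string $ab$ swaps two states, but $aa$ and $bb$ send every state to the sink. Also, its convergence lemma is stated for all bounded monotone Lipschitz activations, and it fails in that generality. With weight $1$ and clipping to $[-1,1]$ as activation, the inputs $\sin\sqrt t-\sin\sqrt{t-1}$ tend to zero and produce the divergent states $\sin\sqrt t$.

The Krohn–Rhodes theorem has several short proofs, including those of Meyer and Thompson (1969), Ésik (2000), and Diekert, Kufleitner, and Steinberg (2012). The last of these, like the translation into temporal logic by Wilke (1999), splits off a generator, solves two smaller problems recursively, and composes the solutions. Lemma 1 keeps the automaton fixed and adds flip-flops directly. It needs no auxiliary monoids and no rules for composing decompositions.

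The ingredients of Lemma 1 are classical. Shrinking a set of candidate states is the method of Zeiger (1967), cf. Hartmanis and Stearns (1966) and Ginzburg (1968), and it underlies the holonomy theorem (Eilenberg 1976). The holonomy construction orders sets of states by reachability and chooses compatible coordinates in each equivalence class. We avoid that step by recording a set of edges. That this set determines the effect of a path when loops are trivial is an idea from Simon's work on graph congruences, cf. Eilenberg (1976), and from the theory of locally trivial categories (Tilson 1987). We have not seen the two ideas combined in this way.

Monotonicity as an obstacle to counting appears in Giles et al. (1995). It is used at finite precision by Sarrof, Veitsman, and Hahn (2024) and by Li et al. (2027). The closest argument to Lemma 2 is that of Li et al. (2026, Theorem 7), who treat stacks of averaged maps. They show, layer by layer, that every accumulation point of the orbit under a repeated string is fixed. We need only one fixed point, so we may change orbit at each coordinate, and monotonicity is then enough.

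## Conclusions and Future Work

The characterisation of RNCs with positive weights follows from one elimination step and one fixed-point lemma. The first gives an explicit cascade with $n-1$ layers for every group-free automaton with $n$ states. The second extends Theorem 2, with the same proof, to non-negative weights and all bounded non-decreasing activations.

We have not tried to minimise the number of neurons. It would also be interesting to extend the elimination step to automata with groups, where loops no longer act trivially.

---

# Appendix

## Proofs for Section 'Automata'

### Proof of Proposition 1

(a) ⇒ (b). Let $P\cdot v=P$, with $P$ and $v$ non-empty. Restriction to $P$ maps the subsemigroup generated by $v$ onto a cyclic group of permutations of $P$. By (a), this group is trivial.

(b) ⇒ (c). The sequence $q\cdot v^n$ eventually enters a cycle $P$, and $P\cdot v=P$. By (b), the cycle has length one.

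(c) ⇒ (a). Since $Q$ is finite, each element $\tau$ of the characteristic semigroup satisfies $\tau^n=\tau^{n+1}$ for large $n$. This property passes to subsemigroups and homomorphic images. In a group, only the identity has it. ∎

## Proofs for Section 'Our Tools'

### Proof of Lemma 1

Let the cascade $C$ track the shortlist $S$. A *move* is a triple $m=(P,\sigma,P')$, where $\sigma\in\Sigma$ and $P,P'$ are sets of $k$ states. It is *tight* if $P\cdot\sigma=P'$, and *slack* otherwise. Since $|P\cdot\sigma|\le k$, for each slack move we can fix a state

$$\operatorname{gap}(m)\in P'\setminus(P\cdot\sigma).$$

On an input $\sigma_1\cdots\sigma_\ell$, let $q_t$ and $S_t$ be the state of $A$ and the shortlist after $t$ letters, and let $m_t=(S_{t-1},\sigma_t,S_t)$.

*A wrong candidate.* Fix $e_0\in S_0\setminus\{q_0\}$, independently of the input, and define

$$e_t=\begin{cases}e_{t-1}\cdot\sigma_t&\text{if $m_t$ is tight,}\\ \operatorname{gap}(m_t)&\text{if $m_t$ is slack.}\end{cases}$$

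By induction, $e_t\in S_t\setminus\{q_t\}$. In the tight case this holds because $\sigma_t$ maps $S_{t-1}$ bijectively onto $S_t$. In the slack case it holds because $q_t\in S_{t-1}\cdot\sigma_t$. Hence $S_\ell\setminus\{e_\ell\}$ defines a shortlist of size $k-1$, and it suffices to track $e_\ell$.

*The new layer.* Add one flip-flop for each move, initially low. At step $t$, set the flip-flop of $m_t$. Reset all the other new flip-flops if $m_t$ is slack, and leave them unchanged if it is tight. This is a valid layer, because $\sigma_t$ and the state of $C$ before the step determine its state after the step, and hence $m_t$.

Let $r\le\ell$ be the time of the last slack move, or $0$ if there is none. At time $\ell$, the high flip-flops of the layer are those of the tight moves $m_{r+1},\dots,m_\ell$, together with that of $m_r$ if $r>0$. So the state of the extended cascade determines:

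- the pair $(S_r,e_r)$, which is read off the only recorded slack move, or is $(S_0,e_0)$ if none is recorded;
- the labelled directed graph $G$ whose edges are $m_{r+1},\dots,m_\ell$;
- the set $S_\ell$, which $C$ tracks.

*Recovering the wrong candidate.* Suppose $S_i=S_j$ with $r\le i<j\le\ell$. The string $\sigma_{i+1}\cdots\sigma_j$ maps $S_i$ onto itself and sends $e_i$ to $e_j$, so $e_i=e_j$ by Proposition 1(b). Thus $\eta(S_t)=e_t$, for $r\le t\le\ell$, is a well-defined function. Every edge $(P,\sigma,P')$ of $G$ satisfies $\eta(P)\cdot\sigma=\eta(P')$.

There is a path in $G$ from $S_r$ to $S_\ell$, possibly empty. The label $z$ of any such path satisfies

$$e_r\cdot z=\eta(S_r)\cdot z=\eta(S_\ell)=e_\ell.$$

Therefore the three items above determine $e_\ell$. ∎

### Proof of Lemma 2

We construct non-empty compact sets $K=K_0\supseteq K_1\supseteq\dots\supseteq K_d$ such that $T(K_i)\subseteq K_i$ and the first $i$ coordinates are constant on $K_i$. Given $K_{i-1}$, pick $\mathbf x\in K_{i-1}$. Then $\mathbf x\le_iT(\mathbf x)$ or $T(\mathbf x)\le_i\mathbf x$. Since $T$ preserves $\le_i$, the $i$-th coordinate of $T^n(\mathbf x)$ is monotone in $n$. It is bounded, so it converges. Let $K_i$ be the set of subsequential limits of $(T^n(\mathbf x))_{n\ge0}$. It is a non-empty compact subset of $K_{i-1}$, its $i$-th coordinate is constant, and $T(K_i)\subseteq K_i$ by continuity. Finally, $K_d$ is a single point, which $T$ fixes. ∎

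## Proofs for Section 'Expressivity Results'

### Proof of Proposition 2

Let every $X_i$ be $[-1,-\tfrac12]\cup[\tfrac12,1]$. Let $\psi(x)$ be high for $x>0$ and low for $x<0$, and apply $\psi$ to vectors coordinatewise. Encode set, read, and reset by $6$, $0$, and $-6$. The code of the command

$$\phi_i\big(\lambda_\Sigma(u),\psi(x_1),\dots,\psi(x_{i-1})\big)$$

is a locally constant function on the compact set $U\times X_1\times\dots\times X_{i-1}$. Let $\beta_i$ be a feedforward network that approximates it within $1$.

Since $2\le|4x_i|\le4$, the value $4x_i+\beta_i$ is at least $1$ under set and at most $-1$ under reset. Under read, it has the sign of $x_i$ and absolute value at least $1$. As $\tanh1>\tfrac12$, either activation gives a new state in $X_i$ that carries the correct bit. The argument of the activation is never zero, so $f$ is continuous. Started from the $\pm1$ encoding of the initial bits, the neurons simulate the flip-flop cascade.

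By hypothesis, there is a map $\pi$ from bit vectors to $Q$ that recovers the current state of $A$. By robustness, there are $\rho>0$ and points $c_\gamma$ such that the ball of radius $\rho$ about $c_\gamma$ lies in $\lambda_\Gamma^{-1}(\gamma)$. The function

$$(\mathbf x,u)\mapsto c_\gamma,\qquad\text{where }\gamma=\theta\big(\pi(\psi(\mathbf x)),\lambda_\Sigma(u)\big),$$

is locally constant on the compact set $X\times U$. Let $h$ be a feedforward network that approximates it with error less than $\rho$. Then $h$ takes values in $Y$, and $\lambda_\Gamma$ maps each output of the RNC to the corresponding output of $A$. ∎

### Proof of Theorem 1

The empty cascade tracks the constant shortlist $Q$. Apply Lemma 1 for $k=n,n-1,\dots,2$. The resulting cascade tracks the state of the automaton. It has $n-1$ layers and $|\Sigma|\sum_{k=2}^n\binom nk^2\le|\Sigma|\,4^n$ flip-flops. Proposition 2 turns it into the required RNC. ∎

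### Proof of Theorem 2

Let an RNC $N$ with positive recurrent weights implement a regular function $F$, and let $A$ be a canonical automaton for $F$. For each letter $\sigma$, choose $u_\sigma\in U$ with $\lambda_\Sigma(u_\sigma)=\sigma$. Write $\mathbf x\cdot\sigma=f(\mathbf x,u_\sigma)$, extend this notation to strings, and put

$$N^{\mathbf x}(s\sigma)=\lambda_\Gamma\big(h(\mathbf x\cdot s,u_\sigma)\big).$$

For fixed strings, both $\mathbf x\cdot s$ and $N^{\mathbf x}(z)$ are continuous in $\mathbf x\in X$. For each $q\in Q$, let $K_q$ be the closure in $\mathbb R^d$ of

$$R_q=\{\mathbf x^{\mathrm{init}}\cdot s\mid s\in\Sigma^*,\ q^{\mathrm{init}}\cdot s=q\}.$$

These sets have three properties.

1. *Each $K_q$ is a non-empty compact subset of $X$.* It is non-empty because $q$ is reachable. It is bounded because every step leads into $[-1,1]^d$. It lies in $X$ by closedness.
2. *We have $K_q\cdot v\subseteq K_{q\cdot v}$ for every string $v$.* This follows from $R_q\cdot v\subseteq R_{q\cdot v}$ by continuity.
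3. *The sets $K_q$ are pairwise disjoint.* Let $z\in\Sigma^+$. If $q^{\mathrm{init}}\cdot s=q$ and $\mathbf x=\mathbf x^{\mathrm{init}}\cdot s$, then $N^{\mathbf x}(z)=F(sz)=A^q(z)$. By continuity, $N^{\mathbf x}(z)=A^q(z)$ for all $\mathbf x\in K_q$. So a common point of $K_p$ and $K_q$ gives $A^p=A^q$, and hence $p=q$.

Now fix a state $q$ and a string $v$, and let $K=\bigcup_{n\ge0}K_{q\cdot v^n}$. Since $Q$ is finite, $K$ is non-empty and compact. The map $\mathbf x\mapsto\mathbf x\cdot v$ is continuous and cascade-monotone, and it sends $K$ into $K$ by Property 2. By Lemma 2 it has a fixed point $\mathbf x$, say in $K_{q\cdot v^n}$. Then $\mathbf x=\mathbf x\cdot v$ also lies in $K_{q\cdot v^{n+1}}$, so $q\cdot v^n=q\cdot v^{n+1}$ by Property 3. By Proposition 1, the automaton $A$ is group-free. ∎

### Proof of Theorem 3

Theorem 1 gives the 'if' direction, and Theorem 2 gives the 'only if' direction. ∎
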